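# A Short Proof of Asymptotic Unbiasedness and Efficiency in Robust Adaptive Testing under Local Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust Adaptive Testing (RAT), due to Zhuang et al., estimates a student's proficiency $\theta_0$ from $t$ responses by averaging $m$ diversity-regularized estimates. Its main theorem says that the average is asymptotically unbiased and efficient when $m\to\infty$ and the diversity weight $\lambda$ is below the Fisher information $I(\theta_0)$. The original argument linearizes the estimating equation, solves a recurrence with Gamma functions, and computes mixed moments. We replace that calculation by one observation: the summed deviation of the estimates from the minimizer of the loss eventually stops growing. For the linearized estimator, this proves the theorem in a few lines. It also proves the theorem without linearization, in every dimension and with error rates. We assume independent, identically distributed responses, a smooth model, and estimates sought in a neighborhood of $\theta_0$ where the expected loss has curvature above $\lambda$. These assumptions make the setting of the original argument explicit, and an example shows that the last one cannot simply be dropped.

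**CCS CONCEPTS:** • Applied computing → E-learning.

**KEYWORDS:** computerized adaptive testing, proficiency estimation, asymptotic efficiency

## 1 INTRODUCTION

Computerized Adaptive Testing (CAT) has two components. **(1)** A **Cognitive Diagnosis Model (CDM)** turns a student's responses into a proficiency estimate. **(2)** A **selection algorithm** uses that estimate to choose the next question. Since a poor estimate leads to poor questions, Zhuang et al. [12] proposed RAT. It generates $m$ estimates in sequence, rewards each for lying far from the average of its predecessors, and reports their overall average $\theta^*$.

The reward deliberately moves each estimate away from the best fit to the data. Theorem 1 of [12] says that the average loses nothing asymptotically: if $\lambda<I(\theta_0)$ and $m\to\infty$, then $\theta^*$ has asymptotic mean $\theta_0$ and asymptotic variance $1/(tI(\theta_0))$, the Cramér–Rao bound. After a Taylor approximation, the argument in [12] finds a Gamma-function formula for the running averages, averages these again, and takes a limit of Gamma ratios. It then computes the mean and the second moment separately. The approximation errors are not bounded.

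No formula for the running averages is needed. Let $S_i$ be the sum of the deviations of the first $i$ estimates from the minimizer of the loss. The reward pushes the next deviation against $S_i$, so $\|S_i\|$ is eventually non-increasing. The deviation of the average is $S_m/m$, which therefore tends to zero. We use this observation twice:

- **Linearized estimator.** Under the approximations made in [12], one identity replaces the whole of its Appendix A (Section 4.1).
- **Actual estimator.** With an inequality in place of the identity, we prove the theorem with every error term bounded (Lemma 1 and Theorem 1). This holds for independent, identically distributed (i.i.d.) responses, a smooth CDM, and the local search regions of Section 3.2. It uses no limit theorem for the Maximum Likelihood Estimator (MLE).

## 2 BACKGROUND AND RELATED WORKS

The proof has a statistical part and a deterministic part. We review the sources of each in turn.

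### 2.1 Proficiency Estimation

The closest work is [12], which contains the only earlier argument for this theorem that we know. For the ordinary MLE under adaptive selection, Chang and Ying [5] proved consistency and asymptotic normality in logistic Item Response Theory (IRT), and Lee and Li [9] treat multidimensional tests. Analyzing likelihood equations near the true value is the classical approach of Cramér [7]. Comparing a minimizer with a Newton step [10, Section 5.7] and locating it by convexity [8] are also standard. We use these ideas and prove the estimates we need.

### 2.2 Greedy Averaging

Obtaining an $O(1/m)$ error from a bounded cumulative sum is the idea behind the analysis of herding by Welling [11] and by Chen, Welling and Smola [6, Proposition 1]. It is related to the perceptron cycling theorem [3]. Our contribution is to show that the RAT objective gives such a bound directly, and that the main theorem of [12] follows from it.

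## 3 PRELIMINARIES

The true proficiency $\theta_0\in\mathbb R^d$ and the weight $\lambda\ge0$ are fixed. An inequality between a symmetric matrix and a number means that it holds for every eigenvalue of the matrix.

### 3.1 Task Formalization

A response is a pair $x=(q,y)$, where $q$ belongs to a finite bank of question types and $y\in\{0,1\}$. The CDM specifies $f(q,\theta)=\Pr(y=1\mid q,\theta)$. The argument in [12] treats the responses as samples from one distribution and expands the likelihood in a Taylor series. We state this setting as follows.

- **Sampling.** The responses $X_1,\dots,X_t$ are i.i.d. and follow the CDM at $\theta_0$. Their questions have distribution $\pi$.
- **Smoothness.** On an open set $U\ni\theta_0$, each $f(q,\cdot)$ is three times continuously differentiable and takes values in $(0,1)$.

Let $p_x$ be the probability of $x$, let $\hat p_x$ be its observed frequency, and put $\ell_x(\theta)=-\log\Pr(y\mid q,\theta)$. The MLE loss and its expectation are

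$$
\mathcal L=\sum_x\hat p_x\,\ell_x,\qquad \bar{\mathcal L}=\sum_x p_x\,\ell_x .
$$

The Fisher information is $I=I(\theta_0)=\sum_xp_x\nabla\ell_x(\theta_0)\nabla\ell_x(\theta_0)^\top$, and we assume $\lambda<I$ throughout. Differentiating $\sum_y e^{-\ell_{(q,y)}(\theta)}=1$ once and twice gives

$$
\nabla\bar{\mathcal L}(\theta_0)=0,\qquad \nabla^2\bar{\mathcal L}(\theta_0)=I. \tag{1}
$$

Thus $g=\nabla\mathcal L(\theta_0)$ is an average of $t$ independent vectors with mean $0$ and covariance $I$. The Newton step from $\theta_0$ therefore has exactly the moments we want:

$$
z:=\theta_0-I^{-1}g,\qquad \mathbb E[z]=\theta_0,\qquad \operatorname{Var}[z]=\frac{I^{-1}}{t}. \tag{2}
$$

Given a search region $\Theta$, RAT computes

$$
\hat\theta_i\in\arg\min_{\theta\in\Theta}\ \mathcal L(\theta)-\frac\lambda2\|\theta-\theta_i^*\|^2,
\qquad \theta_i^*=\frac1{i-1}\sum_{k<i}\hat\theta_k , \tag{3}
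$$

and outputs $\theta^*=\frac1m\sum_{i\le m}\hat\theta_i$. In [12] the recursion starts from $\theta_1^*=0$. We allow any first estimate $\hat\theta_1\in\Theta$ and any rule for breaking ties.

### 3.2 Analysis of the Problem

No search region is specified in [12]. Its argument expands every estimating equation at $\theta_0$ and discards the remainder, so it concerns solutions near $\theta_0$. We make this locality precise.

Call $\Theta\subset U$ **admissible** if it is a compact convex neighborhood of $\theta_0$ on which $\nabla^2\bar{\mathcal L}>\lambda$. By Eq. (1) and continuity, *an admissible region exists exactly when $\lambda<I(\theta_0)$*. Every sufficiently small closed ball around $\theta_0$ is then admissible, so the whole range of $\lambda$ in [12] is covered.

The region need not be small. In logistic IRT we have $\nabla^2\bar{\mathcal L}(\theta)=I(\theta)$. A compact convex range on which $\lambda<I(\theta)$ is therefore admissible for every $\theta_0$ in its interior. For example, $[-2,2]$ works for $f(q,\theta)=\sigma(\theta)$ and $\lambda=0.1$, where $\sigma$ is the logistic function.

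Without any restriction on the region, the claim is false.

**Proposition 1.** *Let $f(q,\theta)=\sigma(\theta)$, $\theta_0>0$ and $0<\lambda<I(\theta_0)$. For $\Theta=\mathbb R$, Eq. (3) has no minimizer. For $\Theta=[-A,A]$ with $A$ sufficiently large, $\theta^*$ converges in probability to a number greater than $\theta_0$ as $t,m\to\infty$.*

The proof is in Appendix B.1. The proposition is not used below.

## 4 PROPOSED APPROACH

By Eq. (2), it suffices to show that $\theta^*$ is close to $z$. Unbiasedness and efficiency then follow together.

### 4.1 Motivation: The Linearized Estimator

Zhuang et al. linearize the first-order condition of Eq. (3) at $\theta_0$ and replace $\nabla^2\mathcal L(\theta_0)$ by $I$. Since $g+I(\theta-\theta_0)=I(\theta-z)$, the estimates they analyze solve

$$
I(\hat\theta_i-z)=\lambda(\hat\theta_i-\theta_i^*).
$$

Take $d=1$, as they do, and let $S_i=\sum_{k\le i}(\hat\theta_k-z)$. The equation for $\hat\theta_{i+1}$ reads $(I-\lambda)(\hat\theta_{i+1}-z)=-\lambda S_i/i$, that is,

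$$
S_{i+1}=\Big(1-\frac{\lambda}{(I-\lambda)\,i}\Big)S_i. \tag{4}
$$

The factor lies in $[0,1]$ for all large $i$, so $S_i$ is bounded. Hence $\theta^*=z+S_m/m\to z$. By Eq. (2), this limit has mean exactly $\theta_0$ and variance exactly $1/(tI)$. □

This proves both conclusions of [12, Appendix A]. For $d>1$, apply the argument to each coordinate in an eigenbasis of $I$.

### 4.2 The Estimator without Linearization

For the actual recursion, we compare the objective at the new estimate with its value at the MLE.

**Lemma 1.** *Let $\Theta$ have diameter $D$. Suppose that $\mu\in\Theta$ and $\kappa>\lambda$ satisfy $\mathcal L(\theta)\ge\mathcal L(\mu)+\frac\kappa2\|\theta-\mu\|^2$ for all $\theta\in\Theta$. Then, for every $m\ge1$,*

$$
\|\theta^*-\mu\|\le\frac{\kappa}{\kappa-\lambda}\cdot\frac Dm .
$$

*Proof.* Let $S_i=\sum_{k\le i}(\hat\theta_k-\mu)$ and $u=\hat\theta_{i+1}-\mu$, so that $\theta^*_{i+1}-\mu=S_i/i$. In Eq. (3), $\hat\theta_{i+1}$ does at least as well as $\mu$. Therefore

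$$
\kappa\|u\|^2\le2\big(\mathcal L(\hat\theta_{i+1})-\mathcal L(\mu)\big)
\le\lambda\big(\|u-S_i/i\|^2-\|S_i/i\|^2\big)
=\lambda\|u\|^2-\frac{2\lambda}{i}\langle u,S_i\rangle .
$$

If $\lambda=0$, this gives $u=0$. Otherwise it gives

$$
\|S_{i+1}\|^2-\|S_i\|^2=\|u\|^2+2\langle u,S_i\rangle\le\Big(1-\frac{(\kappa-\lambda)\,i}{\lambda}\Big)\|u\|^2 .
$$

Put $n=\lfloor\kappa/(\kappa-\lambda)\rfloor$, which exceeds $\lambda/(\kappa-\lambda)$. In both cases $\|S_{i+1}\|\le\|S_i\|$ for $i\ge n$. Since $\|S_i\|\le nD$ for $i\le n$, we have $\|S_m\|\le nD$ for all $m$. Divide by $m$. □

## 5 CHARACTERIZATION OF ESTIMATION

We now draw the statistical conclusions for the estimator defined by Eq. (3).

### 5.1 Theoretical Analysis: Unbiasedness, Efficiency and Consistency

Constants in $O(\cdot)$ may depend on the CDM, $\pi$, $\theta_0$, $\lambda$ and $\Theta$. They do not depend on $t$, $m$ or the responses.

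**Theorem 1 (Asymptotic Unbiasedness and Efficiency).** *Assume the sampling and smoothness conditions of Section 3.1. Let $0\le\lambda<I(\theta_0)$, let $\Theta$ be admissible, and put $\delta=1/t+1/m$. Then*

$$
\mathbb E[\theta^*]=\theta_0+O(\delta),\qquad
\operatorname{Var}[\theta^*]=\frac{I(\theta_0)^{-1}}{t}+O\Big(\frac{\delta}{\sqrt t}+\delta^2\Big). \tag{5}
$$

*In particular, for all $m\ge t$, and hence as $m\to\infty$, the bias is $O(1/t)$ and the variance is the Cramér–Rao bound plus $O(t^{-3/2})$.*

*Proof.* See Appendix A, which combines Lemma 1 with a comparison of the MLE and $z$. □

For $d=1$ and $m\to\infty$, these are the two assertions of [12, Theorem 1]. Eq. (5) also shows how many estimates suffice. If $t\to\infty$ and $m/\sqrt t\to\infty$, then $\sqrt t\,(\mathbb E[\theta^*]-\theta_0)\to0$ and $t\operatorname{Var}[\theta^*]\to I^{-1}$. Consistency follows in the same way as in [12].

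**Theorem 2 (Consistency).** *Under the assumptions of Theorem 1, for every $\epsilon>0$, we have $\Pr\{\|\theta^*-\theta_0\|\ge\epsilon\}\to0$ as $t,m\to\infty$ at any relative rate.*

*Proof.* By Eq. (5), $\mathbb E\|\theta^*-\theta_0\|^2=\|\mathbb E[\theta^*]-\theta_0\|^2+\operatorname{tr}\operatorname{Var}[\theta^*]\to0$. Apply Markov's inequality. □

### 5.2 Relations to Other Methods

*5.2.1 Conditional Gradient.* Split $\mathcal L$ into $\frac\lambda2\|\theta\|^2$ and $\mathcal L-\frac\lambda2\|\theta\|^2$. Linearizing the first part at $\theta_i^*$ gives the objective of Eq. (3), up to a constant. When the second part is convex, RAT is therefore a generalized conditional gradient method [2] with step size $1/i$. This is another way to see why its limit is the MLE. Lemma 1 bounds the distance to that limit without using the convergence theory of such methods.

*5.2.2 Ensemble Learning.* Negative correlation learning also rewards distance from an ensemble average. Brown, Wyatt and Tiňo [4] bound its penalty weight by a condition on the Hessian. The condition $\lambda<I(\theta_0)$ plays the corresponding role here, since it lets the curvature of the loss outweigh the reward.

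## 6 CONCLUSION

The main theorem of RAT follows from the boundedness of one cumulative sum. For the linearized estimator, this is Eq. (4). For the actual estimator, with i.i.d. responses, a smooth CDM and an admissible region, it is Lemma 1. In both cases $\theta^*$ is close to a single Newton step, whose mean and variance are immediate. The proof also shows that, in this setting, RAT with large $m$ agrees with the ordinary MLE to first order. The empirical gains reported in [12] for small $m$ and $t$ remain a separate question.

## A PROOF OF THEOREM 1

### A.1 Distance to the Newton Step

Let $Z=\sum_x|\hat p_x-p_x|$. We show that, for every sample,

$$
\theta^*-z=O(Z^2+1/m). \tag{6}
$$

The gradient and Hessian of $\mathcal L-\bar{\mathcal L}=\sum_x(\hat p_x-p_x)\ell_x$ are $O(Z)$ uniformly on $\Theta$. In particular, Eq. (1) gives $z-\theta_0=O(Z)$. Since $\Theta$ is admissible, there are constants $c>0$ and $\kappa>\lambda$ such that $Z\le c$ implies both $z\in\Theta$ and $\nabla^2\mathcal L\ge\kappa$ on $\Theta$.

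If $Z>c$, then $\|\theta^*-z\|\le\operatorname{diam}\Theta+O(Z)=O(Z^2)$, as required.

If $Z\le c$, let $\mu$ minimize $\mathcal L$ on $\Theta$. Taylor's theorem gives

$$
\mathcal L(b)\ge\mathcal L(a)+\langle\nabla\mathcal L(a),b-a\rangle+\frac\kappa2\|b-a\|^2\qquad(a,b\in\Theta).
$$

For $a=\mu$, the inner product is nonnegative because $\mu$ is a minimizer on a convex set. Lemma 1 then gives $\theta^*-\mu=O(1/m)$.

For $a=z$ and $b=\mu$, the inequality $\mathcal L(\mu)\le\mathcal L(z)$ gives $\|\mu-z\|\le\frac2\kappa\|\nabla\mathcal L(z)\|$. The segment from $\theta_0$ to $z$ has length $O(Z)$ and $\nabla^2\bar{\mathcal L}$ is Lipschitz, so $\nabla^2\mathcal L=I+O(Z)$ along the segment. Hence

$$
\nabla\mathcal L(z)=\underbrace{g+I(z-\theta_0)}_{=\,0}+O(Z^2).
$$

Thus $\mu-z=O(Z^2)$, which proves Eq. (6).

### A.2 Asymptotic Unbiasedness and Efficiency

Each $t\hat p_x$ is binomial with $t$ trials, so its fourth central moment is at most $t^2$. Therefore $\mathbb E[Z^4]=O(t^{-2})$. By Eq. (6), the remainder $R=\theta^*-z$ satisfies $\mathbb E\|R\|^2=O(\delta^2)$. Eq. (2) and the Cauchy–Schwarz inequality now give

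$$
\mathbb E[\theta^*]-\theta_0=\mathbb E[R]=O(\delta),
$$

$$
\operatorname{Var}[\theta^*]-\frac{I^{-1}}t=\operatorname{Cov}[z,R]+\operatorname{Cov}[R,z]+\operatorname{Var}[R]=O\Big(\frac\delta{\sqrt t}+\delta^2\Big).\qquad\square
$$

## B ON THE ASSUMPTIONS

Nothing in this appendix is needed for Theorems 1 and 2.

### B.1 Proof of Proposition 1

Let $\bar y$ be the fraction of correct answers, and put $w=(\bar y-\frac12)/\lambda$. Up to a constant, the objective in Eq. (3) is

$$
h(\theta)+\lambda(\theta_i^*-w)\theta,\qquad h(\theta)=\log\cosh\frac\theta2-\frac\lambda2\theta^2 .
$$

It is unbounded below on $\mathbb R$, which proves the first claim.

The function $h$ is even and decreases strictly to $-\infty$ on $[1/(2\lambda),\infty)$. For all sufficiently large $A>1/(2\lambda)\ge|w|$, its minimizers on $[-A,A]$ are therefore exactly $\pm A$. So, for $i\ge2$, we have $\hat\theta_i=-A$ when $\theta_i^*>w$ and $\hat\theta_i=A$ when $\theta_i^*<w$.

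Each increment of $S_i=\sum_{k\le i}(\hat\theta_k-w)$ thus has size at most $2A$, and it opposes the current sum whenever that sum is nonzero. Hence $|S_m|\le2A$, and $|\theta^*-w|\le2A/m$. Finally, the law of large numbers and the concavity of $\sigma$ on $[0,\infty)$ give

$$
w\to\frac{\sigma(\theta_0)-1/2}{\lambda}\ge\frac{\theta_0\,\sigma'(\theta_0)}{\lambda}=\frac{\theta_0\,I(\theta_0)}{\lambda}>\theta_0.\qquad\square
$$

### B.2 Variants Covered by the Same Proof

**Roots in place of minimizers.** Any $\hat\theta_i$ may instead be a stationary point of its objective that lies in $\Theta$. When $Z\le c$, the objective is convex on $\Theta$, so this point is a minimizer. When $Z>c$, the proof uses only $\hat\theta_i\in\Theta$.

**General response distributions.** The i.i.d. responses need not take finitely many values. Suppose that Eq. (1) holds, the estimates are measurable, and the first three derivatives of $\ell_X$ are bounded on a neighborhood of $\Theta$ by $M(X)$, where $\mathbb E[M^4]<\infty$. Take a sufficiently fine finite net $N\subset\Theta$ containing $\theta_0$, and set

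$$
Z=\|g\|+\sum_{\theta\in N}\|\nabla^2\mathcal L(\theta)-\nabla^2\bar{\mathcal L}(\theta)\|+\Big|\frac1t\sum_{j\le t}M(X_j)-\mathbb E[M]\Big| .
$$

Each term is the norm of a centered i.i.d. average with a finite fourth moment, so $\mathbb E[Z^4]=O(t^{-2})$. For $Z\le1$, the Hessian $\nabla^2\mathcal L$ is $(\mathbb E[M]+1)$-Lipschitz. For small $Z$ it is therefore at least some fixed $\kappa>\lambda$ on $\Theta$, and it equals $I+O(Z)$ between $\theta_0$ and $z$. The rest of Appendix A is unchanged.

**Adaptive selection.** Let each question depend on the past, with its answer following the CDM conditionally on that past and the question. Assume that the observed question frequencies $\hat\pi$ satisfy $\mathbb E\|\hat\pi-\pi\|^4=O(t^{-2})$, uniformly in $m$. Define $p$, $\bar{\mathcal L}$ and $I$ from $\pi$ as before. Eq. (6) still holds, because it holds for every sample.

For each $(q,y)$, the quantity $t\big(\hat p_{(q,y)}-\hat\pi_q\Pr(y\mid q,\theta_0)\big)$ is a martingale that starts at $0$ and has increments bounded by $1$. By Azuma's inequality [1], its absolute value exceeds $s$ with probability at most $2e^{-s^2/(2t)}$. Together with the assumption on $\hat\pi$, this gives $\mathbb E[Z^4]=O(t^{-2})$.

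The scores $\nabla\ell_{X_j}(\theta_0)$ are martingale differences. Hence $\mathbb E[g]=0$ and $t\operatorname{Var}[g]=\sum_q\mathbb E[\hat\pi_q]\,I_q=I+O(t^{-1/2})$, where $I_q$ is the Fisher information of question $q$. This changes $\operatorname{Var}[z]$ by $O(t^{-3/2})$, so Eq. (5) remains valid. We do not verify the assumption on $\hat\pi$ for any particular selection algorithm.
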